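# Active Learning on Graphs with Almost Convex Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the vertex labels of a graph can be learned with few queries when shortest paths stay inside a class for only *most* pairs of its vertices. Suppose that a connected unweighted graph is covered by $k$ shortest paths, has two classes, and violates convexity on an $\varepsilon$-fraction of its vertex pairs. Such a labeling can differ from every convex partition on almost half of the vertices. Nevertheless, we learn it in polynomial time to any error $\delta\ge 80\sqrt\varepsilon$ with $O(k\log(1/\delta))$ queries. This threshold is optimal up to a constant factor. Below it the number of queries becomes exponential in $k$, and below a second threshold of order $\varepsilon$ it is not bounded in terms of $k$ at all. We determine both thresholds, up to absolute constants, for every number of classes.

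## KEYWORDS

active learning, geodesic convexity, approximate convexity, shortest path cover, query complexity

## 1 INTRODUCTION

This work studies active node classification under a statistical version of geodesic convexity. Thiessen and Gärtner [2020] showed that convex classes can be learned by binary search along a shortest path cover, with an error that decays exponentially in the number of queries per path. They also noted that real classes are rarely convex. They proposed that most shortest paths with both ends in a class should still stay inside it, and checked this on the paths of their covers. Their guarantees, however, apply only to paths that are themselves convexly labeled.

We ask what the weaker assumption is worth by itself: *if convexity holds for most pairs of vertices, does a small shortest path cover still make the labels learnable?*

There is reason to doubt it. If the cover has $k$ paths, as few as a $1/k$-fraction of all pairs lie on a common path, and all of these may be exceptions. With edge weights, this makes the assumption vacuous. Without weights, the labels can still alternate along nearly every path of the cover.

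We show that the answer on unweighted graphs is yes, with a tolerance that does not depend on $k$. The algorithm exploits pairs on *different* paths. It samples a few of its own mistakes and then makes $O(k)$ queries that hit the shortest paths between most pairs of mistakes. A semidefinite program turns the answers into a hypothesis with half the error. Table 1 shows the resulting picture.

| target error, $r=2$ | target error, $r\ge3$ | queries |
|---|---|---|
| $\delta\gtrsim\sqrt\varepsilon$ | $\delta\gtrsim r\sqrt\varepsilon$ | $\Theta(k)$ |
| $\varepsilon\lesssim\delta\lesssim\sqrt\varepsilon$ | $\sqrt{r\varepsilon}\lesssim\delta\lesssim r\sqrt\varepsilon$ | $2^{\Theta(k)}$ |
| $\delta\lesssim\varepsilon$ | $\delta\lesssim\sqrt{r\varepsilon}$ | unbounded |

**Table 1: Worst-case number of queries as a function of the cover size $k$, for a fixed number of classes $r$, violation rate $\varepsilon$, and error $\delta$. The inequalities hide absolute constants.**

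Section 2 gives the algorithm. Section 3 shows that almost convex labelings need not be close to convex ones, and proves the lower bounds.

*Related work.* For two exactly convex classes, Thiessen and Gärtner [2021] give a query bound that is linear in the treewidth and the hull number and logarithmic in the diameter. A cover of size $k$ implies treewidth $O(k^2)$ [Chen et al. 2026]. Bressan et al. [2021] handle several classes under convexity with a margin, which is a stronger assumption.

The closest robust result we know is by Sokolov et al. [2025], in the self-directed model. Like ours, it uses the fact that shortest paths of different classes cannot meet. Its mistake bound includes four times the number of labels that must be flipped to reach a convex partition. Other query bounds depend on the size of the cut [Afshani et al. 2007; Dasarathy et al. 2015]. Theorem 4 shows that both quantities can be linear in the size of the graph under our assumption.

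In Euclidean space, the fraction of segments that stay inside a set is the convexity index of Beer [1973]. Rademacher and Vempala [2004] showed that in high dimension it can be close to one for sets that are far from convex.

## 2 QUERYING ALMOST CONVEX PARTITIONS

Unless stated otherwise, $G=(V,E)$ is connected, undirected, and unweighted, with $n$ vertices and labels $\lambda:V\to\{1,\dots,r\}$. Classes may be empty. The learner knows $G$, and a query to $v$ returns $\lambda(v)$. The *error* of a prediction is the fraction of vertices it mislabels.

We write $d(x,y)$ for the distance, $B(c,\rho)$ for the closed ball of radius $\rho$ around $c$, and $I(x,y)$ for the set of vertices on shortest $x$–$y$ paths. A *shortest path cover* is a set of shortest paths that together contain every vertex. A shortest path has at most $2\rho+1$ vertices in a ball of radius $\rho$. Hence a cover of size $k$ gives

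$$|B(c,\rho)|\le k(2\rho+1), \tag{1}$$

as also used by Chen et al. [2026].

An ordered pair $(x,y)$ is *violated* if $\lambda(x)=\lambda(y)$ and $I(x,y)$ contains a vertex with another label. We call $\lambda$ *$\varepsilon$-almost convex* if at most $\varepsilon n^2$ ordered pairs are violated. Convex partitions are the case $\varepsilon=0$. Our main algorithmic result is the following.

**THEOREM 1.** *Let $r\ge2$ and $0<\delta\le1/2$. Given $G$, $r$, $\delta$, and a shortest path cover of size $k$, a randomized polynomial-time algorithm makes $O(kr^5\log(1/\delta))$ queries and has expected error at most $\delta$ on every $\varepsilon$-almost convex labeling with $40r\sqrt\varepsilon\le\delta$.*

**PROOF.** Set
$$w=\lceil\delta n/(40r)\rceil,\qquad K=12kr^3,\qquad N=80r^2 .$$
At most $w^2$ pairs are violated.

*Step 1: confining the unknown labels.* We determine all labels outside a set $U$ of at most $Kw$ vertices.

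Fix a path of the cover. Divide it into consecutive *groups*, each consisting of $2r+1$ consecutive *cells* of $rw$ vertices. The remainder, which is shorter than a group, goes into $U$. There are at most $8/\delta$ groups.

A label is *frequent* in a cell if it occurs there at least $w$ times. Every cell has a frequent label. If $i$ is frequent in two cells, then all vertices between these cells have label $i$, since otherwise $2w^2$ ordered pairs would be violated.

Call a cell *exceptional* if it is the first or the last cell in which some label is frequent. There are at most $2r$ exceptional cells. Every other cell is monochromatic, and two adjacent non-exceptional cells have the same label.

To find the *type* of a group, query the first vertex of each of its cells. If all answers equal $i$, the type is $i$. Otherwise the group gets a type of its own. The latter requires an exceptional cell, so it happens for at most $2r$ groups.

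A group of type $i$ contains a non-exceptional cell, which is then entirely labeled $i$. Thus all vertices between two groups of type $i$ have label $i$. In particular, there are at most $3r$ types, and the groups of each type are consecutive.

We can therefore apply the binary search of Thiessen and Gärtner [2020] to the types. It finds the types of all groups with $O(r\log(1/\delta))$ type evaluations. We put the first and last group of each type into $U$, and all remaining labels on the path are then known. One path contributes at most $(4r+1)(2r+1)rw\le12r^3w$ vertices to $U$. Over all paths, this step takes $O(kr^2\log(1/\delta))$ queries.

If $w=1$, we query all of $U$ and stop. Otherwise $w\le\delta n/(20r)$. We start from an arbitrary hypothesis $h$ on $U$ and improve it in rounds, each consisting of Steps 2 and 3. Let $X=\{x\in U: h(x)\ne\lambda(x)\}$ be the set of mistakes at the start of a round.

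*Step 2: hitting the paths between mistakes.* Query $8NK$ independent uniform vertices of $U$. If fewer than $2N$ of these draws lie in $X$, go to Step 3. Otherwise call the first $2N$ such draws $c_1,\dots,c_N,p_1,\dots,p_N$. They are independent and uniform in $X$. From each of the $N^2$ balls
$$B\big(c_i,\,2d(c_i,p_j)\big)$$
query $\lceil8k\ln N\rceil$ independent uniform vertices. The step takes $O(kr^5)$ queries.

Fix a shortest path for every pair of vertices, and let $x,y$ be independent and uniform in $X$. We claim that, given that the balls are sampled, the path of $(x,y)$ contains no queried vertex with probability at most $4/N$.

Let $c$ be the first of $c_1,\dots,c_N$ that is nearest to $x$. By symmetry among $y,c_1,\dots,c_N$, we have $d(c,x)\le d(x,y)$ except with probability $1/(N+1)$.

Next, condition only on $x$ and $c_1,\dots,c_N$. Call one of the draws $z$ among $y,p_1,\dots,p_N$ *exposed* if no other of these draws has its distance from $c$ in the closed interval between $d(c,x)$ and $d(c,z)$. At most two draws are exposed, one on each side of $d(c,x)$. By symmetry, $y$ is exposed with probability at most $2/(N+1)$.

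So, except with probability $3/(N+1)$, some $\rho=d(c,p_j)$ satisfies
$$\min\{d(c,x),d(c,y)\}\le\rho\le\max\{d(c,x),d(c,y)\}\le 2d(x,y).$$
One end of the path then lies in $B(c,\rho)$. Starting from this end, at least $\min\{\rho,d(x,y)\}+1\ge\rho/2+1$ vertices of the path lie in $B(c,2\rho)$. By (1), they make up at least a $1/(8k)$-fraction of this ball. The queries in the ball miss them with probability at most $1/N$, which proves the claim.

Call a pair in $X\times X$ *bad* if its vertices have the same label and its interval contains no queried vertex with that label. Let $\beta$ be the number of bad pairs. A bad pair is either violated or has no queried vertex in its interval. If $|X|\ge w$, the expected number of initial draws in $X$ is at least $8N$. By Chebyshev's inequality, fewer than $2N$ occur with probability at most $1/N$. If $|X|<w$, then $\beta\le w^2$. In both cases,

$$\mathbb E\,\beta\le\frac5N|X|^2+w^2=\Big(\frac{|X|}{4r}\Big)^2+w^2. \tag{2}$$

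*Step 3: correcting the hypothesis.* A pair $(x,y)\in U\times U$ *excludes* the label $j$ if $I(x,y)$ contains a queried vertex whose label is not $j$. We look for a labeling close to $h$ that rarely gives both vertices of a pair an excluded label. As in the sum-of-squares method [Barak and Steurer 2014], we use a relaxation that retains just what the analysis needs.

The variables are vectors $f_j\in\mathbb R^U$ and symmetric matrices $Y_j\in\mathbb R^{U\times U}$ for $j=1,\dots,r$. All entries are nonnegative, and
$$\sum_jf_j(x)=1,\qquad\sum_jY_j(x,y)\le1,\qquad Y_j\succeq f_jf_j^{\top}.$$
We minimize

$$\sum_{x\in U}\big(1-f_{h(x)}(x)\big)+\frac rw\,\Gamma,\qquad\text{where}\quad\Gamma=\sum_j\ \sum_{(x,y)\text{ excludes }j}Y_j(x,y). \tag{3}$$

By the Schur complement, this is a semidefinite program. Its feasible region is bounded. A strictly feasible point is $f_j\equiv1/r$ and $Y_j=f_jf_j^\top+\mathrm{Id}/(2r^2)$. The ellipsoid method therefore finds a feasible solution within $w$ of the optimum in polynomial time [Grötschel et al. 1988]. The new hypothesis gives $x$ the label $j$ with probability $f_j(x)$.

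Its expected number of mistakes is $a+b$, where
$$a=\sum_{x\in X}\big(1-f_{\lambda(x)}(x)\big),\qquad b=\sum_{x\in U\setminus X}\big(1-f_{\lambda(x)}(x)\big).$$
The indicator vectors of the true classes, with $Y_j=f_jf_j^\top$, are feasible and have $\Gamma\le w^2$. So the optimum is at most $|X|+rw$. For $x\in X$ we have $1-f_{h(x)}(x)\ge f_{\lambda(x)}(x)$, so the first sum in (3) is at least $|X|-a+b$. Hence the computed solution satisfies

$$b\le a+(r+1)w-\frac rw\Gamma. \tag{4}$$

Let $X_i=X\cap\lambda^{-1}(i)$. The Cauchy–Schwarz inequality and the semidefinite constraints give
$$a^2=\Big(\sum_{i\ne j}\sum_{x\in X_i}f_j(x)\Big)^2\le r^2\sum_{i\ne j}\Big(\sum_{x\in X_i}f_j(x)\Big)^2\le r^2\sum_{i\ne j}\ \sum_{x,y\in X_i}Y_j(x,y).$$
A pair in $X_i\times X_i$ that is not bad excludes every $j\ne i$, so its terms occur in $\Gamma$. A bad pair contributes at most $1$ to the last sum. Thus $a\le r\sqrt\Gamma+r\sqrt\beta$. Together with (4) and $2\sqrt\Gamma-\Gamma/w\le w$, this yields
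$$a+b\le2r\sqrt\beta+(2r+1)w .$$

*Step 4: iterating.* By (2) and Jensen's inequality, the expected number of mistakes after a round is at most $|X|/2+5rw$. After $\lceil\log_2(2/\delta)\rceil$ rounds, it is at most $\delta n/2+10rw\le\delta n$. $\square$

For a fixed number of classes, the error thus decays exponentially in the number of queries per path, as it does for convex partitions, until it reaches $O(\sqrt\varepsilon)$. This floor depends on neither $k$ nor $n$.

No such statement holds with edge weights. Take $k$ disjoint paths with $n/k$ vertices each and unit weights. Join any two vertices on different paths by an edge of weight $n$. The $k$ paths form a shortest path cover, and only pairs on a common path can be violated. So *every* labeling of this graph is $1/k$-almost convex.

### 2.1 One path per pair

The assumption can be weakened further. Suppose the learner is given one path $Q(x,y)$ from $x$ to $y$ for every ordered pair. Count an equally labeled pair as violated only if this particular path leaves the class.

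**COROLLARY 2.** *With this definition, Theorem 1 holds with $O\big((kr^4\log r+r^3/\delta)\log(1/\delta)\big)$ queries.*

**PROOF.** Replace Step 1 by $U=V$ and $K=\lceil40r/\delta\rceil$, again querying all of $U$ if $w=1$. In the other steps, replace $I(x,y)$ by the vertex set of $Q(x,y)$. Step 2 used only that the fixed path has at least $d(x,y)+1$ vertices. $\square$

## 3 THRESHOLDS

We now show that the floor in Theorem 1 is optimal, and determine what happens below it. Let $q(k,r,\varepsilon,\delta)$ be the least number of queries with which a randomized algorithm achieves expected error at most $\delta$. The worst case is taken over all graphs with a shortest path cover of size at most $k$ and all their $\varepsilon$-almost convex labelings with $r$ labels. Set
$$\theta=\varepsilon\ \text{ if } r=2,\qquad\theta=\sqrt{r\varepsilon}\ \text{ if } r\ge3 .$$

**THEOREM 3.** *Let $r\ge2$, $0<\varepsilon\le1/r^2$, $0<\delta\le1/4$, and $q=q(k,r,\varepsilon,\delta)$.*

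1. *We always have $q\ge k$.*
2. *If $\delta\le r\sqrt\varepsilon/20$ and $k\ge4r^2$, then $q\ge2^{\lfloor k/(2r^2)\rfloor}$.*
3. *If $\delta\le\theta/5$, then $q=\infty$.*
4. *If $\delta\ge3\theta$, then $q\le2^{O(k)}r^2/\delta^2$.*

Theorems 1 and 3 together give Table 1. Parts 1–3 are proved in Section 3.2 and part 4 in the appendix. We first develop the construction behind part 2.

### 3.1 Distance to convex partitions

One might hope to prove Theorem 1 by showing that an almost convex labeling is close to a convex one. This is false.

**THEOREM 4.** *There are arbitrarily large graphs with a shortest path cover of size $O(\log^3n)$ and an $O(1/\log n)$-almost convex labeling $\lambda$ with two classes such that the following holds. At least $(1-o(1))n$ edges join the two classes. Every two-class labeling that changes at most once along each path of the cover differs from $\lambda$ on at least $(1/2-o(1))n$ vertices.*

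The last statement applies in particular to all convex partitions into two classes. Theorem 1 still achieves error $o(1)$ here with polylogarithmically many queries.

A *rail* is a path whose vertices have consecutive integer *positions*. A *rung* is an edge between two vertices with the same position on different rails. Positions change by at most one along each edge. So in a graph made of rails and rungs, every rail is a shortest path.

Let $s,t\ge1$ and $L=2^{t+1}s$. A *funnel* consists of rails $R_0,\dots,R_t$ with positions $0,\dots,L$. For $1\le j\le t$, it has rungs between $R_{j-1}$ and $R_j$ at the odd multiples of $L/2^{j+1}$. Its *root* is position $L/2$ on $R_0$. Its *ports* are the odd multiples of $s$ on $R_t$.

Every odd multiple of $L/2^{j+1}$ in $[0,L]$ is at distance exactly $L/2^{j+1}$ from the nearest odd multiple of $L/2^j$ in $[0,L]$. Hence all $2^t$ ports have the same distance $\Delta=t+\sum_{j=1}^tL/2^{j+1}$ from the root.

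A *gadget* consists of two funnels and $m$ *middle rails* with positions $0,\dots,L$. Every port of either funnel is joined by a rung to every middle rail. In an *aligned* gadget, both funnels are as described. In a *shifted* gadget, all positions of the second funnel are first increased by $s$.

We glue gadgets together at their roots, which become *hubs* $u_1,\dots,u_r$. A shortest path from a vertex to a nearest hub stays in one gadget. These paths have the following form.

**(F)** *For a vertex of a funnel, the root is the only nearest hub, and all shortest paths to it stay in the funnel.* A path that leaves the funnel at a port needs at least $\Delta+2$ further edges to reach a hub, whereas $\Delta$ suffice inside the funnel.

**(M)** *From a vertex of a middle rail, the shortest paths to the nearest hubs follow the rail to a nearest port position, take one rung, and then stay in a funnel.* Every path to a hub needs that many rail edges and one rung to reach a port, and at least $\Delta$ edges after its last port.

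Call a vertex $x$ with label $i$ *anchored* if $u_i$ is a nearest hub of $x$ and all of $I(x,u_i)$ has label $i$.

**(H)** *Let $x,y$ be anchored with label $i$. If every $x$–$y$ path contains a hub, and $u_i$ is their only common nearest hub, then $(x,y)$ is not violated.* A path through another hub is longer than $d(x,u_i)+d(u_i,y)$. So every shortest path passes through $u_i$, and $I(x,y)\subseteq I(x,u_i)\cup I(u_i,y)$.

**PROOF OF THEOREM 4.** Take $t$ shifted gadgets with $s=1$ and $m=t^2$. Identify their first roots to form $u_1$, and their second roots to form $u_2$. Positions remain well defined, so the $t(t^2+2t+2)$ rails form a shortest path cover. Moreover, $\log n=\Theta(t)$.

The first funnels have their ports at $1,3,\dots,L-1$, and the second funnels at $2,4,\dots,L$. By (F) and (M), every vertex has a unique nearest hub. Label it with the index of this hub. All vertices are then anchored. By (H), a violated pair consists of two non-hub vertices of the same gadget. Hence the labeling is $1/t$-almost convex.

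On a middle rail, the labels alternate along positions $1,\dots,L$. A labeling with at most one change on this rail is constant on all but one of the pairs $\{1,2\},\{3,4\},\dots$. It therefore makes at least $L/2-1$ mistakes there. The middle rails contain $(1-o(1))n$ vertices as $t\to\infty$, which gives both claims. $\square$

### 3.2 Query lower bounds

**PROOF OF THEOREM 3, PARTS 1–3.** In each case, we choose disjoint *blocks* of equal size and fix all labels outside them. Each block receives one of two labels by an independent fair coin, and every outcome will be $\varepsilon$-almost convex. In expectation, an algorithm mislabels at least half of the vertices in the blocks that it does not query.

*Part 1.* The complete graph on $2k$ vertices is covered by $k$ edges, and all its labelings are convex. With single vertices as blocks, error at most $1/4$ requires $k$ queries.

*Part 2.* Let $t+1=\lfloor k/(2r^2)\rfloor\ge2$, $m=2(t+1)$, and $g=\binom r2$. Join every two of the hubs $u_1,\dots,u_r$ by an aligned gadget, and let $\nu$ be the number of vertices of one gadget. Attach a pendant path to $u_1$ so that
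$$n=\Big\lceil\nu\sqrt{g/(0.9\,\varepsilon)}\Big\rceil .$$
This is possible because $g\varepsilon\le1/2$. The rails and the pendant path form a shortest path cover of size $4(t+1)g+1\le k$. We let $s\to\infty$ with the other parameters fixed.

Label the pendant path $1$, and label every funnel with root $u_i$ by $i$. The blocks are the segments of the middle rails strictly between consecutive multiples of $2s$. In the gadget between $u_i$ and $u_j$, each block receives label $i$ or $j$. The middle-rail vertices at multiples of $2s$ get any fixed label. There are only $O(1)$ of them.

Each block contains the unique nearest port position of all its vertices, and both funnels have a port there. By (F) and (M), all but the $O(1)$ remaining vertices are therefore anchored, whatever the coins show. Two gadgets share at most one hub, and $u_1$ is the only nearest hub on the pendant path. Pairs inside the pendant path are not violated. By (H), the number of violated pairs is thus at most
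$$g\nu^2+O(n)\le0.9\,\varepsilon n^2+O(n)\le\varepsilon n^2$$
for large $s$.

There are $gm2^t\ge2^{t+2}$ blocks, and together they contain $(1/2-o(1))g\nu$ vertices. An algorithm with fewer than $2^{t+1}$ queries misses at least half of the blocks. Since $g\ge r^2/4$, its expected error is at least
$$\Big(\frac18-o(1)\Big)\frac{g\nu}n=\Big(\frac18-o(1)\Big)\sqrt{0.9\,g\varepsilon}>\frac{r\sqrt\varepsilon}{20}.$$

*Part 3.* Let $G$ be a path. For $r=2$, let each of the first $\lfloor\varepsilon n/2\rfloor$ vertices be a block, and label the rest $1$. Every violated pair contains a block vertex, so there are at most $\varepsilon n^2$ of them. For any fixed number of queries, the expected error is at least $\varepsilon/4-o(1)$ as $n\to\infty$.

For $r\ge3$, let $p=\lfloor(r-1)/2\rfloor\ge r/4$. Begin the path with $p$ segments of $\lfloor n\sqrt{\varepsilon/p}\rfloor$ vertices each, and label the rest $r$. Each vertex of segment $i$ is a block with label $2i-1$ or $2i$. Only pairs within a segment can be violated, and there are at most $\varepsilon n^2$ of them. The expected error is at least $\sqrt{p\varepsilon}/2-o(1)\ge\theta/4-o(1)$. $\square$

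## 4 CONCLUSION

On unweighted graphs, convexity for most pairs is enough to learn with a number of queries linear in the size of a shortest path cover. This holds even when the labeling resembles no convex partition and almost no path of the cover is convexly labeled. The best error achievable with linearly many queries is $\Theta(r\sqrt\varepsilon)$, and no subexponential number of queries improves its order.

Some gaps remain. Table 1 is tight in $k$, but we have not shown that the factor $\log(1/\delta)$ must multiply $k$, and we have not optimized the factor $r^5$. Choosing $\delta$ requires an upper bound on $\varepsilon$. The constants in the algorithm are large, and we have not evaluated it on data.

## A LEARNING BETWEEN THE THRESHOLDS

We prove part 4 of Theorem 3. We use Lemma 9 of Chen et al. [2026], which extends a construction of Dumas et al. [2024]:

*If the vertices of a connected graph are covered by $k$ shortest paths and $u$ is any vertex, then they are also covered by $O(3^k)$ paths starting at $u$, where each such path with last vertex $v$ has at most $d(u,v)+2k$ edges.*

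On such a path, at most $2k$ edges fail to increase the distance from $u$. Deleting these edges covers $V$ by $\tau=O(k3^k)$ *ascending* paths. If $x$ precedes $y$ on an ascending path, then $x\in I(u,y)$.

Let $C_i$ be a nonempty class containing $v_i$ violated pairs. Choose $u\in C_i$ with the fewest violated pairs $(u,x)$, and set
$$D_i=\{x: I(u,x)\subseteq C_i\}.$$
Then $D_i\subseteq C_i$ and
$$|C_i\setminus D_i|\le\min\{|C_i|,\ v_i/|C_i|\}\le\sqrt{v_i}.$$
If $y\in D_i$, then $I(u,y)\subseteq D_i$, because $I(u,z)\subseteq I(u,y)$ for every $z\in I(u,y)$.

Let $P$ be a shortest path, and let $x,y\in D_i\cap V(P)$ lie on a common ascending path, with $x$ first. The part of $P$ between them lies in $I(x,y)\subseteq I(u,y)\subseteq D_i$. Hence $D_i$ meets $P$ in at most $\tau$ subpaths.

For $r\ge3$, give label $i$ to $D_i$ and label $1$ to all remaining vertices. This makes at most $\sum_i\sqrt{v_i}\le\sqrt{r\varepsilon}\,n$ mistakes. For $r=2$, let $C_i$ be the larger class, and give label $i$ to $D_i$ and the other label to the rest. This makes at most $v_i/|C_i|\le2\varepsilon n$ mistakes. In both cases, we obtain a labeling with error at most $2\theta$ that changes at most $T=2r\tau$ times along each path of the cover.

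Let $\mathcal F$ be the family of all labelings with at most $T$ changes along each path of the cover. It has at most $((\ell+1)r)^{k(T+1)}$ restrictions to any $\ell$ vertices. So the mistake sets $\{x:h(x)\ne\lambda(x)\}$ with $h\in\mathcal F$ have VC dimension $D=O(kT\log(kTr))\le2^{O(k)}r^2$.

Query $\ell$ independent uniform vertices and return a member of $\mathcal F$ with the fewest mistakes on them. For a family of VC dimension $D$, the expected maximum deviation between empirical and true frequencies is $O(\sqrt{D/\ell})$ [Devroye and Lugosi 2001]. The expected error is therefore at most $2\theta+O(\sqrt{D/\ell})$. Since $\delta\ge3\theta$, some $\ell=O(D/\delta^2)$ suffices. $\square$
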